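\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Time-Energy Curves: Prescribing the Cost of Erasure at All Time Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy needed to erase a record can decrease when more time is allowed for compressing it. Every record thus has a curve of cost against the logarithm of time. We ask which curves occur. Consider a nonincreasing curve of height at most $n$ that becomes constant after polynomially many doublings of time and is printed by a fast program of $O(\log n)$ bits. If it falls by at most one bit per doubling, then the Li--Vit\'anyi irreversibility cost of some $n$-bit string follows it to within $O(\log n)$ bits, at all time bounds from a fixed polynomial onwards. Our main result is that the same holds for ordinary deterministic time-bounded Kolmogorov complexity, provided the slope is at most a certain absolute constant $\alpha>0$. No hardness assumption is used. In particular, a single string has, in both measures, a hierarchy of $\Omega(n/\log n)$ levels whose successive time bounds differ by a polynomial factor. The hierarchy of Li and Vit\'anyi has $\sqrt n/2$ levels and factors $2^n$. Finally, relative to an oracle no slope above one occurs, up to logarithmic terms.
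\end{abstract}

\section{Introduction}

A computer with a bounded memory must sooner or later throw records away. By Landauer's principle, \cite{La61}, each discarded bit is paid for in heat. Reversible operations are exempt from this charge, \cite{Be73}, so it pays to compress a record reversibly before discarding it. How much is saved depends on how long we are prepared to wait.

Li and Vit\'anyi \cite{LV96} made this dependence precise. Their cost $E^t(x)$ counts the bits supplied to, and discarded by, a reversible computation that removes $x$ in $t$ steps. If supplied bits are free, then what remains is essentially the time-bounded Kolmogorov complexity $C^t(x)$. They constructed an $n$-bit string whose cost decreases strictly along the time bounds $2^n,2^{2n},2^{3n},\ldots$, for $\sqrt n/2$ levels.

Someone who must decide when to stop compressing needs the whole curve $\tau\mapsto E^{2^\tau}(x)$. Do the returns diminish? Can a record yield steady savings, then nothing for a long while, and then savings again? In general, {\em which curves are the time-energy curves of individual records?}

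The difficulty is that one string has to meet an upper and a lower bound at every time scale. The usual way to make a string hard for time $t$ is to run all short programs for $t$ steps. This takes about $2^nt$ steps, and leaves the curve uncontrolled in between. We show how to control it at a resolution of polynomial factors in time and logarithmic terms in cost.

\subsection{Outline of the Paper}

In this outline curves are nonincreasing and become constant after polynomially many doublings of time. Unless stated otherwise, they have fast programs of $O(\log n)$ bits.

{\bf Curves of irreversibility cost.}
Every such curve of slope at most one is the curve of $E^t(x)$ for some $x$, up to $O(\log n)$, Theorem~\ref{th.E}. The proof is a short knock-out tournament. It relies on the fact that an erasure can be tried out on a given record.

{\bf Curves of Kolmogorov complexity.}
No efficient test is known for having a short program. We replace the test by an efficiently computable ordering, and obtain the main result, Theorem~\ref{th.C}: every such curve of slope at most an absolute constant $\alpha$ is the curve of $C^t(x)$ and of $E^t(x)$ for one and the same $x$, up to $O(\log n)$.

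{\bf Hierarchy.}
Consequently one string has $\Omega(n/\log n)$ distinct levels in both measures, with polynomial gaps between the time bounds, Corollary~\ref{cor.hier}.

{\bf Limits.}
For curves of those slopes that extend over $n$ doublings and need not have short programs, the worst-case error is $\Theta(\sqrt n)$, Corollary~\ref{cor.all}. Relative to an oracle, slope one cannot be exceeded, Theorem~\ref{th.oracle}. So the slope in Theorem~\ref{th.E} is the best that a relativizing proof can give. We do not know whether $\alpha$ can be raised to one.

\subsection{Previous Work}

The closest earlier result is the trade-off hierarchy of \cite{LV96}, whose proof covers $C^t$ as well. Daley \cite{Da73} gave a trade-off for initial segments of an infinite sequence, where different levels may be witnessed by different segments. The time hierarchy of Longpr\'e \cite{Lo86} separates two time bounds that differ by a factor exponential in the program length. For probabilistic variants of $C^t$, unconditional results come from pseudodeterministic generators, \cite{LOS21,LO22}.

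The model for our question is the theorem of Vereshchagin and Vit\'anyi \cite{VV04} that the structure function can take essentially every shape. Through the link between sophistication and logical depth, \cite{ABST17}, it describes the curves of $C^t$ when time is measured on the busy beaver scale. On that scale polynomial and exponential time are indistinguishable.

Our starting tool, Lemma~\ref{lem.states}, comes from work on range avoidance by Korten \cite{Ko21}, Chen, Hirahara and Ren \cite{CHR24}, and especially Z.~Li \cite{Li24}. It was cast in terms of linear orders by Korten and Pitassi \cite{KP24}. We include a proof of the form we need. Lemma~\ref{lem.order} strengthens it so that it can be applied many times in succession with almost no loss. For this we use an elimination game of the kind known from zero-error list decoding, \cite{El88}. Approximate sorting by expanders goes back to \cite{AKS83}, the pattern of sorting, dealing and sorting again to \cite{Le85}, and compression of recognizable sets by expanders to \cite{TVZ05}. The oracle construction uses the counting method of Wilson \cite{Wi85}.

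\section{Costs and Curves}

Logarithms are binary and $[k]=\{0,\ldots,k-1\}$. We identify $\{0,1\}^m$ with $[2^m]$. Pairing and unpairing take linear time. Recursive procedures are run with a stack, so that their time is proportional to the total work in all calls.

As in \cite{LV96}, $U$ is a universal machine that simulates $t$ steps of any fixed multitape machine in $O(t\log t)$ steps, and $UR$ is a universal reversible machine with the same overhead. Time bounds are numbers. The least length of a program from which $U$, given $w$, computes $x$ within $t$ steps is $C^t(x|w)$. We omit $w$ if it is the empty string $\epsilon$, and $t$ if there is no time bound.

\begin{definition}
An {\em erasure} of $x$ is a computation $UR(\langle x,p\rangle)=\langle\epsilon,q\rangle$. It {\em supplies} $p$ and {\em discards} $q$. The {\em irreversibility cost} $E^t(x)$ is the least value of $|p|+|q|$ over the erasures of $x$ that take at most $t$ steps.
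\end{definition}

This is $E^t(x,\epsilon)$ in the notation of \cite{LV96}. The following facts are standard.

\begin{lemma}\label{lem.basic}
(i) Fewer than $2^k$ strings have an erasure with $|q|<k$.

(ii) If an erasure of $x$ takes at most $t$ steps, where $t\geq|x|+|q|$, then $C^{O(t\log t)}(x)\leq|q|+O(1)$.

(iii) Suppose that two fixed machines, given $w$, compute $u$ from $x$ and $x$ from $u$ within $t\geq|x|+|u|+|w|$ steps. Then $C^{t'}(x)$ and $E^{t'}(x)$ are at most $|u|+2|w|+O(\log(|w|+2))$, for some $t'=O(t\log t)$.
\end{lemma}
\begin{proof}
Running the erasure backwards recovers $x$ from $q$, which gives (i) and (ii). For $E^{t'}$ in (iii), use the method of \cite{Be73}. Supply $w$. Compute $u$, copy it, and undo the computation. Compute $x$ from $u$, cancel the original $x$ against it, and undo the computation. Discard $w$ and $u$. The bound on $C^{t'}$ is immediate.
\end{proof}

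\begin{definition}
An {\em $(n,N)$-curve} is a nonincreasing function $\phi:\{0,1,2,\ldots\}\to\{0,\ldots,n\}$ that is constant from $N$ onwards. It has {\em slope at most $\alpha$} if
\[ \phi(\sigma)-\phi(\tau)\leq\lceil\alpha(\tau-\sigma)\rceil \quad\mbox{for all }\sigma\leq\tau . \]
Its {\em complexity} $\kappa(\phi)$ is the length of a shortest program that prints $n,N,\phi(0),\ldots,\phi(N)$ within $(n+N)^3$ steps.
\end{definition}

Given a curve, we write $w$ for such a program and put
\[ \ell=\lceil\log(n+N)\rceil+2,\qquad Q=2^\ell\geq4(n+N). \]
For slope at most one and large $n$ we always have $\kappa(\phi)\leq N+O(\ell)$. A curve obtained by rounding a bounded number of straight pieces with integer endpoints has $\kappa(\phi)=O(\ell)$.

\section{Curves of Irreversibility Cost}

A supplied bit can be replaced by trying both of its values, which doubles the time. As in Levin's universal search, \cite{Le73}, we therefore group erasures by the sum of $|p|$ and the logarithm of the running time.

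\begin{theorem}[Prescribed irreversibility cost]\label{th.E}
There is a constant $c$ such that the following holds for all large $n$. For every $(n,N)$-curve $\phi$ of slope at most $1$ there is a string $x$ of length $n$ with
\[ \phi(\tau)-\ell\leq E^{2^\tau}(x)\leq\phi(\tau)+2\kappa(\phi)+c\ell \quad\mbox{for all }\tau\geq c\ell . \]
\end{theorem}
\begin{proof}
For $\tau\leq N$, an $n$-bit string {\em fails test $\tau$} if it has an erasure with $|p|\leq\tau$ and $|q|<\phi(\tau)-\ell$ that takes at most $2^{\tau-|p|}$ steps. By trying all $p$, the test can be performed in time $2^\tau Q^{O(1)}$. Fewer than $2^{\phi(\tau)}/Q$ strings fail it.

For $u$ of length $\phi(\tau)$ we define a {\em winner} $X_\tau(u)$. It is an $n$-bit extension of $u$, or else undefined. If $\tau=0$, the only contender is $u0^{n-|u|}$. If $\tau>0$, the contenders are the defined winners $X_{\tau-1}(u')$, where $u'$ ranges over the one or two extensions of $u$ of length $\phi(\tau-1)$. The winner is the first contender that passes test $\tau$, if there is one.

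Let $\beta_\tau$ be the fraction of the $u$ with no winner, and $\beta_{-1}=0$. Such a $u$ either has no contender, or is a prefix of a string that fails test $\tau$. Hence $\beta_\tau\leq\beta_{\tau-1}+1/Q$, and $\beta_N\leq1/4$. By Lemma~\ref{lem.basic}(i) we can choose a winner $x=X_N(u)$ that has no erasure at all with $|q|<\phi(N)-\ell$. It passes all the tests.

{\em Lower bound.} Take an erasure of $x$ in at most $2^\tau$ steps, and put $\sigma=\tau+|p|$. Then $|q|\geq\phi(\sigma)-\ell$, by test $\sigma$ if $\sigma\leq N$ and by the choice of $x$ otherwise. Since $\phi(\sigma)\geq\phi(\tau)-|p|$, we get $|p|+|q|\geq\phi(\tau)-\ell$.

{\em Upper bound.} For $\tau\leq N$ we have $x=X_\tau(u)$, where $u$ is the prefix of $x$ of length $\phi(\tau)$. Computing $X_\tau(u)$ makes at most $2^{\phi(\sigma)-\phi(\tau)}\leq2^{\tau-\sigma}$ calls at level $\sigma$. Each performs test $\sigma$ at most twice. The total time is therefore $2^\tau Q^{O(1)}$. Lemma~\ref{lem.basic}(iii), with $w$ and $\tau$ given, bounds the cost at time $2^{\tau+O(\ell)}$ by $\phi(\tau)+2\kappa(\phi)+O(\ell)$. Shifting $\tau$ by $O(\ell)$ changes $\phi(\tau)$ by $O(\ell)$, and beyond $N$ the curve is constant.
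\end{proof}

\section{Ordering and Splitting}

For $C^t$ the strings to be avoided form a table, with programs as addresses. We can read an entry of this table, but we have no time to search it. The plan is to shrink the table and the set of candidate strings in the same proportion, in such a way that the entries we drop say nothing about the candidates we keep.

All algorithms in this section are uniform in their parameters, and their time bounds also bound the number of oracle calls.

\subsection{Ordering a Table}

\begin{lemma}[After \cite{Ko21,Li24,KP24}]\label{lem.states}
Let $V=\{0,1\}^k$, $k\geq1$. There is a nonempty set of {\em states}, depending only on $k$, coded by strings of one length $O(k^2)$ and recognizable in polynomial time. Each state $s$ displays a pair $y(s)\in V\times V$. For every $F:V\to V\times V$ there are a linear order $<$ on the states and a map $I$ into the states, both computable in time $k^{O(1)}$ with oracle $F$, such that
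\[ F(v)=y(s)\quad\mbox{implies}\quad I(s,v)>s . \]
\end{lemma}
\begin{proof}
Let ${\rm tree}(v,h)$ be the complete binary tree of height $h$ with root label $v$, in which the children of a node labelled $u$ have the labels $F(u)$. Number the leaves of a tree of height $k$ by $V$. Let ${\rm diag}(v)$ be the bitwise complement of the label of leaf $v$ in ${\rm tree}(v,k)$.

A state is a sequence $(v_1,h_1),\ldots,(v_e,h_e)$ with $e\geq2$ and
\[ k>h_1>\cdots>h_{e-1}=h_e\geq0 . \]
It displays $(v_{e-1},v_e)$. Its {\em transcript} lists the labels of ${\rm tree}(v_1,h_1),\ldots,{\rm tree}(v_e,h_e)$, each in postorder. We regard the transcript as a labelling of an initial segment of the postorder of one tree of height $k$. It determines the state.

Order the transcripts lexicographically, a proper prefix being smaller. Labels are compared as numbers, except that at leaf $v$ the label ${\rm diag}(v)$ is the largest.

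To compare two states, note that the segment labelled by both consists of at most $k+1$ complete subtrees. Their root labels are found by walking down with $F$. Subtrees with equal root labels are equal. In the first pair with different root labels, the first difference lies in the left subtrees if the left children differ. Failing that, it lies in the right subtrees if the right children differ, and otherwise at the root. If no pair differs, compare the lengths. This takes polynomial time.

Now let $F(v)=y(s)$. Replace the last two entries of $s$ by $(v,h_e+1)$, which appends $v$ to the transcript. If $h_e+1=k$, the result is all of ${\rm tree}(v,k)$, so leaf $v$ does not carry ${\rm diag}(v)$. In that case keep only the subtrees to the left of the path to leaf $v$, and append the leaf $({\rm diag}(v),0)$. In both cases the new transcript exceeds that of $s$. Appending at most two leaves labelled $0^k$ makes the last two heights equal. The resulting state is $I(s,v)$.
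\end{proof}

In the next lemma a candidate is a pair consisting of an address and one of $r$ symbols. We give up one symbol at each address. In return, every remaining candidate can be listed in the table only at addresses above its own.

\begin{lemma}[Ordering]\label{lem.order}
Let $A=\{0,1\}^m$, $r\geq2$, and $G:A\to A\times[r]$. There are a linear order $\prec$ on $A$ and a map $f:A\to[r]$, both computable in time $(m+r)^{O(1)}$ with oracle $G$, such that
\[ G(a)=(b,z)\mbox{ and }z\neq f(b)\quad\mbox{imply}\quad a\succ b . \]
\end{lemma}
\begin{proof}
We first show how to send a message by forbidding one symbol at a time. A {\em list} consists of $r$ binary words, none a prefix of another, numbered in lexicographic order. The initial list consists of $1,01,\ldots,0^{r-2}1,0^{r-1}$, so it contains a prefix of every infinite sequence. {\em Move} $z\in[r]$ deletes word number $z$, and then replaces the first shortest remaining word $u$ by $u0$ and $u1$. Two properties are needed.
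\begin{itemize}
\item[(a)] If the list contains a prefix of a sequence $\omega$, and $z$ is not the number of this prefix, then the list after move $z$ contains a prefix of $\omega$.
\item[(b)] After any $rL$ moves all words have length at least $L$. Indeed, each move removes a word of the current minimum length and creates only longer ones. So the minimum grows at least once in $r$ moves.
\end{itemize}

Let $k=m+\lceil\log r\rceil$, and regard $A\times[r]$ as a subset of $V=\{0,1\}^k$. Let $L$ be the common length of the words $y(s)s$, for the states $s$ of Lemma~\ref{lem.states}. Put $J=rL$ and $\omega(s)=y(s)s000\ldots$ Let $s_0$ be the state $(0^k,0),(0^k,0)$.

Write $G(a)=(\pi(a),\lambda(a))$. Let $\Lambda_j(a)$ be the list obtained from the initial list by the $j$ moves
\[ \lambda(\pi^{j-1}(a)),\ \ldots,\ \lambda(\pi(a)),\ \lambda(a). \]
By (b), we can define $W(a,i)$ as the first $L$ bits of word number $i$ in $\Lambda_J(a)$. Let $F(a,i)$ be the first $2k$ bits of $W(a,i)$, and let $F$ be zero on the rest of $V$. Apply Lemma~\ref{lem.states} to this $F$.

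Let $S(a)$ be the largest among $s_0$ and the states $I(s,(a,i))$, for all $i\in[r]$ and states $s$ with $W(a,i)=y(s)s$. That equation gives $F(a,i)=y(s)$. Hence
\begin{equation}\label{eq.S}
W(a,i)=y(s)s\quad\mbox{implies}\quad S(a)>s .
\end{equation}

Call $j\in[J]$ {\em admissible} for $b$ if $\Lambda_j(b)$ contains a prefix of $\omega(S(\pi^j(b)))$. The value $j=0$ is always admissible. The {\em key} of $b$ is the lexicographically largest pair $(S(\pi^j(b)),j)$ with $j$ admissible. For this $j$, let $f(b)$ be the number of that prefix in $\Lambda_j(b)$. Order $A$ by keys, breaking ties numerically. All of this takes polynomial time.

Suppose that $G(a)=(b,z)$ and $z\neq f(b)$, and let $(s,j)$ be the key of $b$. Then $\Lambda_{j+1}(a)$ arises from $\Lambda_j(b)$ by move $z$, so by (a) it contains a prefix of $\omega(s)$. Also $S(\pi^{j+1}(a))=S(\pi^j(b))=s$. If $j+1<J$, then $j+1$ is admissible for $a$, and the key of $a$ is at least $(s,j+1)$. If $j+1=J$, then $W(a,i)=y(s)s$ for some $i$. The key of $a$ is at least $(S(a),0)$, which exceeds $(s,j)$ by (\ref{eq.S}). In both cases $a\succ b$.
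\end{proof}

\subsection{Splitting an Order}

We would like to keep the $K$ largest addresses and number them consecutively. With few comparisons we do this approximately, and then account for every mistake.

We use the Margulis--Gabber--Galil expander, \cite[Section 8]{HLW06}. For each $k$ it consists of eight explicit affine permutations of $\mathbb{Z}_k^2$, closed under inverses. Averaging over them multiplies the Euclidean norm of any function of mean zero by at most $5\sqrt2/8$. Note that $(5\sqrt2/8)^6<1/2$.

\begin{lemma}[Splitting]\label{lem.split}
Let $\prec$ be a linear order on $A=\{0,1\}^m$, given as an oracle. Let $M=2^m$, $0\leq K\leq M$, and let $d\geq\log(m+1)$ be an integer. There is a bijection $\psi:A\to[M]$, computable and invertible in time $2^{O(d)}$, such that at most $2^{m-d}$ of the $K$ largest elements have $\psi(a)\geq K$.
\end{lemma}
\begin{proof}
Put $D=8^{6(d+1)}$. If $M<2^{d+3}D$, sort all of $A$ in decreasing order. Otherwise choose $B\in\{2^{d+2}D,2^{d+3}D\}$ such that $M/B$ is a power of $4$. Divide $A$ by prefixes into $M/B$ buckets of size $B$. The products of $6(d+1)$ expander permutations are permutations $\gamma_0,\ldots,\gamma_{D-1}$ of the buckets. Averaging over them shrinks functions of mean zero by a factor of at least $2^{d+1}$.

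Sort each bucket $v$ in decreasing order, and send its element of rank $i\in[B]$ to bucket $\gamma_{i\bmod D}(v)$. Every bucket receives $B$ elements. Sort each bucket again, and give the element of rank $i$ in bucket $v$ the position $\psi=iM/B+v$. To evaluate $\psi$ or $\psi^{-1}$ at one point it suffices to sort $O(D)$ buckets.

Mark the $K$ largest elements and put $\rho=K/M$. Let $\mu(v)$ be the fraction of marked elements in bucket $v$ at the start. Along each $\gamma_e$ this bucket sends at most $B\mu(v)/D+1$ marked elements. So bucket $v$ receives at most $B\bar\mu(v)+D$ of them, where $\bar\mu(v)$ is the average of $\mu(\gamma_e^{-1}(v))$ over $e$. At least $\rho B-1$ positions below $K$ belong to bucket $v$, and they go to its largest elements. By expansion and the Cauchy--Schwarz inequality, the mean of $|\bar\mu(v)-\rho|$ is at most $2^{-d-1}$. The number of marked elements with $\psi\geq K$ is therefore at most
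\[ \sum_v\bigl(B|\bar\mu(v)-\rho|+D+1\bigr)\leq2^{-d-1}M+\frac{(D+1)M}{B}\leq2^{-d}M . \qedhere \]
\end{proof}

Call $a$ {\em misplaced} if it is among the $K$ largest elements and $\psi(a)\geq K$, or if it is not among them and $\psi(a)<K$. Since $\psi$ is a bijection, the two kinds are equally numerous. Every misplaced element can be compressed, in a time exponential only in the number of bits saved.

\begin{lemma}\label{lem.stray}
In the setting of Lemma~\ref{lem.split}, let $a$ be misplaced. For some $j$ with $d\leq j\leq m$, the element $a$ can be computed in time $2^{O(j)}$, with oracle $\prec$, from a string of $m-j$ bits together with $m,K,d,j$ and the kind of $a$.
\end{lemma}
\begin{proof}
For the first kind, let $\prec_0$ put the set $\{\psi\geq K\}$ above its complement and otherwise agree with $\prec$. For the second kind, let it put $\{\psi<K\}$ above its complement and otherwise reverse $\prec$. In both cases $a$ is among the $2^{m-d}$ largest elements under $\prec_0$.

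Put $d_i=2^id$, and suppose that $a$ is among the $2^{m-d_i}$ largest elements under $\prec_i$. In particular $d_i\leq m$. Apply Lemma~\ref{lem.split} to $\prec_i$, with $2^{m-d_i}$ for $K$ and $d_{i+1}$ for $d$, to obtain $\psi_i$. If $\psi_i(a)<2^{m-d_i}$, take $j=d_i$ and describe $a$ by $\psi_i(a)$. Otherwise let $\prec_{i+1}$ put $\{\psi_i\geq2^{m-d_i}\}$ above its complement and otherwise agree with $\prec_i$. Then $a$ is among the $2^{m-d_{i+1}}$ largest elements under $\prec_{i+1}$, and we continue.

The process stops because $d_i\leq m$. The definitions of the orders and bijections depend on $a$ only through its kind. Evaluating the last $\psi_i^{-1}$ takes time $2^{O(d_0+\cdots+d_{i+1})}=2^{O(j)}$.
\end{proof}

\section{Curves of Kolmogorov Complexity}

We now shrink the table repeatedly. In each round a little room is reserved for the programs of the next time bound. Misplaced addresses need no separate treatment: the strings they affect have short programs, so a later round takes care of them.

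\begin{theorem}[Prescribed time-bounded complexity]\label{th.C}
There are positive integers $g$ and $c$ such that the following holds for all large $n$. For every $(n,N)$-curve $\phi$ of slope at most $\alpha=1/g$ there is a string $x$ of length $n$ with
\[ \phi(\tau)-c\ell\leq C^{2^\tau}(x)\leq\phi(\tau)+2\kappa(\phi)+c\ell \quad\mbox{for all }\tau\geq c\ell , \]
and with the same bounds on $E^{2^\tau}(x)$. There are at least $2^{\phi(N)-2}$ such strings.
\end{theorem}
\begin{proof}
The constant $g$ is chosen below, and $n$ is large in terms of $g$. Exponents hidden in $Q^{O(1)}$ do not depend on $g$. If $\phi(0)<2\ell$, then every $u0^{n-|u|}$ with $|u|=\phi(0)$ will do. Otherwise put, for $i\geq0$,
\[ t_i=Q^{g(i+1)},\qquad m_i=\max\{\phi(ig\ell),2\ell\}-\ell,\qquad M_i=2^{m_i} . \]
Then $\ell\leq m_i\leq n-\ell$ and $0\leq m_i-m_{i+1}\leq\ell$. Also $m_i=m_N$ for $i\geq N$. For $i\leq N$ let
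\[ A_i=[M_i],\qquad r_i=Q-2i\geq Q/2,\qquad Y_i=A_i\times[r_i] , \]
and identify $Y_i$ with $[M_ir_i]$.

We construct injections $H_i:Y_i\to\{0,1\}^n$, whose images are decreasing sets of candidates, and tables $\Gamma_i:A_i\to\{0,1\}^n$ of strings to be avoided. The last $M_i/Q$ addresses of $\Gamma_i$ are {\em reserved}. Each program of length less than $m_i-\ell$ is assigned one of them, in lexicographic order by length. The entry there is the output of that program, given $w$, within $t_i$ steps. If there is no such $n$-bit output, or no program, the entry is $0^n$.

\subsection*{Algorithm to Construct $x$}
\begin{description}
\item[Initialize:] Let $H_0(y)$ be the $n$-bit binary notation of $y$. Let the unreserved entries of $\Gamma_0$ be $0^n$.

\item[Repeat for $i:=0,\ldots,N-1$:] \mbox{}
\begin{enumerate}
\item Let $G_i(a)=H_i^{-1}(\Gamma_i(a))$ if $\Gamma_i(a)$ is in the image of $H_i$, and $G_i(a)=(0,0)$ otherwise. Apply Lemma~\ref{lem.order} to $G_i$ to obtain $\prec_i$ and $f_i$.
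\item Put $K_i=M_{i+1}(1-1/Q)$. Apply Lemma~\ref{lem.split} to $\prec_i$, with $K=K_i$ and $d=12\ell$, to obtain $\psi_i$.
\item Fill the unreserved part of the next table by $\Gamma_{i+1}(a)=\Gamma_i(\psi_i^{-1}(a))$, for $a<K_i$.
\item Let $Z_i=\{(b,z)\in Y_i:\psi_i(b)<K_i,\ z\neq f_i(b)\}$, listed in lexicographic order of $(\psi_i(b),z)$. Let $H_{i+1}(y)$ be the value of $H_i$ at element number $y$ of $Z_i$. There are enough elements, since
\[ |Z_i|=M_{i+1}(1-1/Q)(r_i-1)\geq M_{i+1}(r_i-2)=|Y_{i+1}| . \]
\end{enumerate}

\item[Choose:] Let $x$ be any string in the image of $H_N$ that is not an entry of $\Gamma_N$ and has $C(x|w)\geq m_N$.
\end{description}

The last step excludes fewer than $2M_N$ strings. This leaves at least $M_N(r_N-2)\geq M_NQ/4\geq2^{\phi(N)-2}$ choices. The maps above are never written out in full. Single values are computed recursively when needed.

\begin{claim}\label{cl.time}
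There is a $P=Q^{O(1)}$ such that, for large enough $g$, each of $\Gamma_i$, $H_i$ and $H_i^{-1}$ can be evaluated in time $2Pt_i$, given $w$ and $i$. This includes deciding whether $H_i^{-1}$ is defined.
\end{claim}
\begin{proof}
Let $T_i$ be the largest of the three times. An evaluation at level $i+1$ needs either one run of $U$ for $t_{i+1}$ steps, or some arithmetic and a constant number of evaluations of $\psi_i$, $\psi_i^{-1}$, $f_i$ and the maps of level $i$. By Lemmas~\ref{lem.order} and~\ref{lem.split}, the latter take $Q^{O(1)}$ steps and calls to level $i$. Hence $T_0\leq Pt_0$ and $T_{i+1}\leq P(T_i+t_{i+1})$ for some $P=Q^{O(1)}$. Take $g$ so large that $t_{i+1}/t_i=Q^g\geq2P$. The claim follows by induction.
\end{proof}

\begin{claim}\label{cl.avoid}
For large enough $g$, the string $x$ is not an entry of any $\Gamma_i$. Consequently
\begin{equation}\label{eq.low}
C^{t_k}(x|w)\geq m_k-\ell
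\end{equation}
for all $k\geq0$.
\end{claim}
\begin{proof}
For $k\geq N$, inequality (\ref{eq.low}) holds by the choice of $x$. For $k<N$ it holds as soon as $x$ is not an entry of $\Gamma_k$, because of the reserved addresses. We use downward induction, starting from the fact that $x$ is not an entry of $\Gamma_N$. Let $i<N$ and assume the claim for all levels above $i$. Thus (\ref{eq.low}) holds for all $k>i$.

Suppose that $\Gamma_i(a)=x$. Since $x$ is in the image of $H_{i+1}$, we have $x=H_i(b,z)$ with $(b,z)\in Z_i$. So $G_i(a)=(b,z)$ and $z\neq f_i(b)$, whence $a\succ_i b$. If $\psi_i(a)<K_i$, then Step 3 makes $x$ an entry of $\Gamma_{i+1}$, contrary to the assumption. Therefore
\[ a\succ_i b\quad\mbox{and}\quad\psi_i(b)<K_i\leq\psi_i(a) . \]
If $b$ is among the $K_i$ largest addresses, then so is $a$, and $a$ is misplaced. Otherwise $b$ is misplaced.

By Lemma~\ref{lem.stray}, one of $a,b$ has a description of $m_i-j$ bits, for some $j$ with $12\ell\leq j\leq m_i$. From it we obtain $x$ as $\Gamma_i(a)$ or as $H_i(b,z)$. Given $w$, we need in addition the numbers $i,j,z$, of $\ell$ bits each, and $O(1)$ further bits. So $x$ has a program of length at most $m_i-j+4\ell$. This program makes $2^{O(j)}$ comparisons under $\prec_i$, each in time $Q^{O(1)}t_i$ by Claim~\ref{cl.time}. The overhead of $U$ is another factor $Q^{O(1)}$. Since $j\geq\ell$, the running time is at most $2^{c_0j}t_i$, where $c_0$ does not depend on $g$.

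Take $g\geq4c_0$, and put $k=i+\lfloor j/(2\ell)\rfloor>i$. Then $t_k\geq2^{gj/4}t_i$, so the program halts within $t_k$ steps. But
\[ m_k-\ell\geq m_i-j/2-\ell\geq m_i-j+5\ell , \]
so the program is shorter than (\ref{eq.low}) allows. This contradiction completes the induction.
\end{proof}

{\em Lower bounds.} Given $\tau$, let $i=\lceil\tau/(g\ell)\rceil$. Then $m_i\geq\phi(\tau)-2\ell$ and $t_i\geq2^\tau Q^g$. Suppose that within $2^\tau$ steps $x$ is computed from a program $q$, or erased with $q$ discarded. We may assume $|q|\leq n$. Using Lemma~\ref{lem.basic}(ii) in the second case, we get a program of length $|q|+O(1)$ for $x$ given $w$. If $i\leq N$, it runs within $t_i$ steps, and (\ref{eq.low}) applies. If $i>N$, we use $C(x|w)\geq m_N=m_i$. Either way, $|q|\geq\phi(\tau)-3\ell-O(1)$.

{\em Upper bounds.} Given $\tau\geq3g\ell$, let $i=\min\{N,\lfloor\tau/(g\ell)\rfloor-3\}$. The index $u=H_i^{-1}(x)$ can be written in $m_i+\ell\leq\phi(\tau)+6\ell$ bits. By Claim~\ref{cl.time}, $u$ and $x$ can be computed from one another within $t_{i+1}$ steps, given $w$ and $i$. Lemma~\ref{lem.basic}(iii) bounds both measures at time $t_{i+2}\leq2^\tau$ by $\phi(\tau)+2\kappa(\phi)+O(\ell)$.
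\end{proof}

The lower bound counts only discarded bits. Hence the curve is the same when supplied bits are free and only Landauer's heat is charged. Flat and falling stretches may alternate, so there is no law of diminishing returns. A straight line gives the following.

\begin{corollary}[Hierarchy with polynomial gaps]\label{cor.hier}
There is a constant $b$ such that for every large $n$ some string $x$ of length $n$ satisfies
\[ C^{t_1}(x)>\cdots>C^{t_h}(x)\quad\mbox{and}\quad E^{t_1}(x)>\cdots>E^{t_h}(x), \]
where $t_k=2^{bk\lceil\log n\rceil}$ and $h=\Omega(n/\log n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th.C} to $\phi(\tau)=\max\{0,n-\lfloor\tau/g\rfloor\}$, with $N=gn$. Both measures are within $O(\log n)$ of $\phi$. For a large constant $b$, the fall of $\phi$ from one time bound to the next exceeds twice this error, for as long as $bk\lceil\log n\rceil\leq gn$.
\end{proof}

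\section{Limits on Curves}

Our theorems charge for the complexity of the curve and restrict its slope. We examine both conditions. Say that $x$ {\em follows $\phi$ within $\delta$} in a given measure if its cost at time $2^\tau$ differs from $\phi(\tau)$ by at most $\delta$, for all $\tau\geq\delta$.

\begin{corollary}[Arbitrary curves]\label{cor.all}
Let $\gamma=1$ for the measure $E$, and $\gamma=g$ for the measure $C$. Every $(n,n)$-curve of slope at most $1/\gamma$ is followed within $O(\sqrt n)$ by some string of length $n$. For some such curves, every string has error $\Omega(\sqrt n)$.
\end{corollary}
\begin{proof}
Put $B=\lceil\sqrt n\rceil$. At the multiples of $\gamma B$, round $\phi$ down to a multiple of $B$. Successive rounded values differ by $0$ or $B$. Interpolate linearly and round down. The result has slope at most $1/\gamma$, lies within $O(B)$ of $\phi$, and is constant from $n+\gamma B$ onwards. It is described by one bit per block and $O(\log n)$ more bits, so its complexity is $O(\sqrt n)$. Apply Theorem~\ref{th.E} or~\ref{th.C} to it.

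Conversely, suppose that an integer error $\delta\geq1$ always suffices. Consider the curves that end at height $0$ and consist of $h=\lfloor n/(3\gamma\delta)\rfloor$ blocks of length $3\gamma\delta$. The first block is flat, and each other block is flat or falls evenly by $3\delta$. Any two of these $2^{h-1}$ curves differ by at least $3\delta$ at some $\tau\geq\delta$, so they need different strings. Each of these strings eventually has cost at most $\delta$, and there are fewer than $2^{\delta+1}$ such strings. Hence $h\leq\delta+2$, and $\delta=\Omega(\sqrt n)$.
\end{proof}

Now give all machines an oracle. A query takes time equal to its length, and the answer is added modulo two to a designated bit, so queries are reversible. All proofs above remain valid with any oracle.

\begin{theorem}[Limit on the slope]\label{th.oracle}
There are a recursive oracle and a constant $c$ such that, relative to this oracle,
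\[ E^{2^\sigma}(x)\leq E^{2^\tau}(x)+(\tau-\sigma)+c\log(n+\tau) \]
for all $x$ of length $n\geq2$ and all $\sigma,\tau$ with $c\log(n+\tau)\leq\sigma\leq\tau$. The same holds with $C$ in place of $E$.
\end{theorem}
\begin{proof}
For each pair $\sigma\leq s$ the oracle contains a {\em directory} $(s,\sigma)$ with $4(s+1)2^{s-\sigma}$ numbered slots. A query asks for one bit of the string in a given slot, or for one bit of the slot number of a given string. It must be padded to length at least $2^\sigma$. Malformed queries, blank slots and bits out of range get the answer $0$. At first all directories are open and all slots unused.

At stage $s=0,1,\ldots$, for each $\tau\leq s$, run $U$ for $2^\tau$ steps on every program of length $s-\tau$. If a run asks about an unused slot of an open directory, make that slot permanently blank. If it asks about a string that has no slot there, put the string in an unused slot before answering. If the run produces an output, give the output a slot in each directory $(s,\sigma)$ with $\sigma\leq\tau$, unless it already has one. At the end of the stage, close all directories $(s,\sigma)$. Their unused slots become blank, and strings without a slot get the number $0$. No answer is ever changed, and the oracle is recursive.

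Directory $(s,\sigma)$ is altered only at stages $s'\leq s$, by runs with $\tau\geq\sigma$. Each such run uses at most $2^{\tau-\sigma}+1\leq2^{\tau-\sigma+1}$ slots. The total is at most
\[ \sum_{s'\leq s}\ \sum_{\sigma\leq\tau\leq s'}2^{s'-\tau}\,2^{\tau-\sigma+1}<4(s+1)2^{s-\sigma}, \]
so the slots never run out.

Given $x$ and $\tau$, let $s=C^{2^\tau}(x)+\tau\leq n+\tau+O(1)$. For every $\sigma\leq\tau$ the string $x$ has a slot in directory $(s,\sigma)$. The slot number has $s-\sigma+O(\log s)$ bits. Given $n,s,\sigma$, this number and $x$ can be computed from one another in time $2^\sigma(n+\tau)^{O(1)}$. By Lemma~\ref{lem.basic}(iii), both measures at time $2^\sigma(n+\tau)^{O(1)}$ are at most
\[ C^{2^\tau}(x)+(\tau-\sigma)+O(\log(n+\tau)) . \]
By Lemma~\ref{lem.basic}(ii), increasing $\tau$ by $O(\log\tau)$ lets us replace $C^{2^\tau}(x)$ by $E^{2^\tau}(x)$ in this bound. Decreasing $\sigma$ by $O(\log(n+\tau))$ absorbs the polynomial factor in the time.
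\end{proof}

For irreversibility cost, then, the simply described curves that occur relative to every oracle are those of slope at most one, up to logarithmic terms. For Kolmogorov complexity they include all those of slope at most $\alpha$ and none steeper than one. The slopes in between remain open.

\end{document}
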